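\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\par\medskip\emph{#1:}~}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Guaranteed-Cost Synchronization Analysis with Distinct Sensing and Communication Graphs: Exact Worst-Case Criteria and Undecidable Mean Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic output feedback synchronization protocols measure relative outputs over one graph and exchange protocol states over another. Guaranteed-cost criteria usually take the two graphs to be equal. This paper treats distinct graphs, for given gains and an arbitrary number of agents. The graphs are fixed, undirected and weighted, and are known only through positive intervals containing their nonzero Laplacian eigenvalues. First, a frequency-wise linear matrix inequality, whose size does not depend on the network, is shown to be necessary and sufficient for all such networks to synchronize. When it holds, the least cost budget that covers all initial states is the limit of a geometrically convergent sequence of semidefinite programs. Both results hold for any number of coupling layers. Second, for uncorrelated random initial states, it is undecidable whether a given budget on the mean cost per agent is met, and the least such budget cannot be approximated within any constant factor. This remains true when the weights of the two graphs differ by an arbitrarily small percentage. The agent dimension is part of the input, and the proof rests on the theorem of Bowen, Chapman and Vidick on nonlocal games. Leader-following versions are also given. For clustered networks with four layers of product form, synchronization for all sizes is itself undecidable.
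\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ynchronization} of identical linear agents is usually studied by diagonalizing a Laplacian matrix, which splits the network into modes of the size of one agent \cite{Pecora,Fax}. When only relative outputs are measured, the observer-type protocol of Li {\it et al.} \cite{Li} preserves this splitting by letting neighbors also exchange their protocol states.

Xi {\it et al.} \cite{Xi} attached a quadratic index to this protocol and required it to stay within a prescribed budget. Their sufficient criteria use only the smallest and largest nonzero Laplacian eigenvalues, so one computation covers networks of every size. Jiao {\it et al.} obtained criteria of the same kind for linear quadratic and $H_2$ costs \cite{JiaoLQ,JiaoH2}. The $H_2$ cost corresponds to an average over initial states or disturbances.

The output feedback protocols in these works use one graph twice, for sensing and for communication. The two tasks rely on different hardware, so their graphs need not have the same edges or weights. The two Laplacian matrices then fail to commute in general, and the modes disappear. The same obstacle is well known for multilayer networks. Reductions exist for commuting layers and some other special structures \cite{Sorrentino,Tang}. For general layers there are an exact test whose dimension grows with the network \cite{Genio16}, a mean-field approximation \cite{Genio22}, and sufficient conditions \cite{Wu}.

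This paper asks how far the size-independent analysis of \cite{Xi} can be carried once the graphs differ. It considers two questions: (i) Is there an exact synchronization criterion that uses only eigenvalue bounds? (ii) Can the least budget that is valid for all network sizes be computed? Throughout, the gains are given, and the graphs are fixed and undirected with nonnegative weights.

The answer to (i) is yes, for any number of layers (Theorem 1). The answer to (ii) depends on the kind of budget. If the budget must cover all initial states, its least value can be computed to any accuracy by linear matrix inequalities (LMIs) (Theorem 2). If it bounds the mean cost under uncorrelated initial states, no algorithm can decide whether it is met (Theorem 3). This holds for the protocol and index of \cite{Xi} under an arbitrarily small mismatch between the graphs, with the agent dimension as part of the input. Consequently, every sound criterion for the mean budget that is verified by a finite computation is conservative by an unbounded factor (Corollary 1). For equal graphs, the same budget is the maximum of a rational function of one variable.

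Several ingredients come from earlier work. The multipliers in Theorems 1 and 2 are the $(D,G)$-scalings of \cite{Fan}. Scaling tests are known to become exact when the uncertainty is enlarged to operators or matrices of arbitrary size \cite{Bercovici,Meinsma,Kharitenko}. For decentralized optimization, Colla and Hendrickx \cite{Colla} derived semidefinite bounds over a spectral class of averaging matrices after dropping the nonnegativity of the weights. Lemma 1 below supplies the step needed here: Laplacian matrices with nonnegative weights contain every symmetric tuple with the same eigenvalue bounds. The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{Ji}, in the stronger form that was proved to refute the Aldous--Lyons conjecture \cite{BCLV,BCV}. The contrast between eigenvalues and traces of noncommutative polynomials is familiar from \cite{Helton,Klep}. The contribution of Theorem 3 is the reduction to two graphs and a standard protocol, with only a constant loss in the gap. Earlier undecidability results in linear control, such as \cite{Blondel}, concern switched systems, whereas every network here is time invariant.

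Section II describes the problem. Section III treats leaderless networks. Section IV treats leader-following and clustered networks. Section V gives an example, and Section VI concludes.

{\it Notations}: $\one$ is the all-ones vector, $e_i$ is a standard basis vector, $\ii=\sqrt{-1}$, and $\otimes$ is the Kronecker product. The conjugate transpose of $X$ is $X^*$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a $D\times D$ matrix, $\tau(X)=\tr(X)/D$. Matrix inequalities refer to definiteness. Polynomials have noncommuting variables.

\section{Preliminaries and problem description}

\subsection{Preliminaries on graph theory}

A graph on $N\ge2$ vertices has weights $w_{ij}=w_{ji}\ge0$. A symmetric matrix $L$ is the Laplacian matrix of such a graph exactly when $L\one=0$ and its off-diagonal entries are nonpositive. Let the columns of $\hat U$ be an orthonormal basis of $\one^\perp$, and put $\Pi=\hat U\hat U^T=I_N-N^{-1}\one\one^T$.

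Fix intervals $[a_k,b_k]$ with $0<a_k<b_k$ $(k=1,\dots,p)$, with centers $c_k$ and radii $r_k$. A tuple $\Lambda=(\Lambda_1,\dots,\Lambda_p)$ of real symmetric matrices of a common size is {\it admissible} if $a_kI\le\Lambda_k\le b_kI$. Graphs $G_1,\dots,G_p$ on a common vertex set are admissible if the matrices $\Lambda_k=\hat U^TL_k\hat U$ are. This means that $G_k$ is connected and its nonzero Laplacian eigenvalues lie in $[a_k,b_k]$.

\head{Lemma 1} For each $D\ge2$ there is an $N_0$, depending only on $D$ and $\max_k b_k/a_k$, with the following property. For every $N\ge N_0$ and every admissible tuple $\Lambda$ of size $D$, there are admissible graphs on $N$ vertices and an $N\times D$ matrix $U$ such that
\[
U^TU=I_D,\qquad U^T\one=0,\qquad L_kU=U\Lambda_k\quad(k=1,\dots,p).
\]

\head{Proof} Choose an integer $\ell\ge D^2\max_k r_k/a_k$. By \cite{BRV}, there is a constant $C_D$ such that for every $N\ge C_D(\ell+1)^{D-1}$ there is a spherical $(\ell+1)$-design $z_1,\dots,z_N$ in $\mathbf R^D$. These are unit vectors over which every polynomial function of degree at most $\ell+1$ has the same average as over the unit sphere. Let $U$ have rows $\sqrt{D/N}\,z_i^T$. Then $U^TU=I_D$ and $U^T\one=0$.

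With this $U$, treat each layer separately and drop the index $k$. Admissible Laplacian matrices form a convex set, and every symmetric contraction is a convex combination of symmetric orthogonal matrices. So it suffices to consider $\Lambda=cI-rO$ with $O$ symmetric and orthogonal. Let $m_\ell$ be the spherical average of $(1+e_1^Tz)^\ell$, and define
\[
S_{ij}=\frac{(1+z_i^TOz_j)^\ell}{Nm_\ell}.
\]
The matrix $S$ is symmetric and entrywise nonnegative. The design property and rotational symmetry give
\[
S\one=\one,\qquad SU=\theta UO,\qquad \theta=\frac{\ell}{\ell+D-1}.
\]
Here $\theta$ is the mean of $t$ under the density proportional to $(1+t)^\ell(1-t^2)^{(D-3)/2}$ on $(-1,1)$. Since $S$ is doubly stochastic, $\|S\|\le1$.

Put $S'=S+(1-\theta)UOU^T$. Then $S'U=UO$, and $S'$ agrees with $S$ on the orthogonal complement of the range of $U$. Both subspaces are invariant, so $\|S'\|\le1$ and $S'\one=\one$. The matrix
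\[
L=a\Pi+r(I_N-S')
\]
therefore satisfies $L\one=0$ and $LU=U\Lambda$, and its eigenvalues on $\one^\perp$ lie in $[a,a+2r]=[a,b]$. Its off-diagonal entries are at most $(-a+r(1-\theta)D)/N$, which is nonpositive by the choice of $\ell$. \eop

\subsection{Problem description}

The agents are
\begin{equation}\label{agent}
\dot x_j=Ax_j+Bu_j,\qquad y_j=Cx_j,\qquad x_j\in\mathbf R^n,\quad j=1,\dots,N.
\end{equation}
Let $w^1_{ji}$ and $w^2_{ji}$ be the weights of the sensing graph $G_1$ and the communication graph $G_2$. For $Q>0$ and $R>0$, the protocol and its index are
\begin{equation}\label{prot}
\left\{\begin{aligned}
\dot\phi_j&=(A+BK_u)\phi_j-K_\phi C\sum_i w^2_{ji}(\phi_i-\phi_j)+K_\phi\sum_i w^1_{ji}(y_i-y_j),\\
u_j&=K_u\phi_j,\qquad \phi_j(0)=0,\\
J&=\int_0^\infty\Big(\sum_j u_j^TRu_j+\sum_{j,i}w^1_{ji}\,d_{ji}^TQ\,d_{ji}\Big){\rm d}t,
\end{aligned}\right.
\end{equation}
where $d_{ji}=x_i-x_j-\phi_i+\phi_j$. For $G_1=G_2$ these are the protocol and index of \cite{Xi}.

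The average of the $\phi_j$ stays zero. Let $\xi$ stack the vectors $[x_j^T,\phi_j^T]^T\in\mathbf R^\nu$, where $\nu=2n$. Put $\hat\xi=(\hat U^T\otimes I)\xi$ and $\hat x=(\hat U^T\otimes I)x(0)$. Then
\begin{equation}\label{net}
\dot{\hat\xi}=\cA(\Lambda)\hat\xi,\qquad \hat\xi(0)=(I\otimes B_0)\hat x,\qquad J=\int_0^\infty\hat\xi^T\Gamma(\Lambda)\hat\xi\,{\rm d}t,
\end{equation}
\[
\cA(\Lambda)=I\otimes F+\sum_{k=1}^p\Lambda_k\otimes H_k,\qquad
\Gamma(\Lambda)=I\otimes\Gamma_0+\sum_{k=1}^p\Lambda_k\otimes\Gamma_k,
\]
with $p=2$, $B_0=[I,0]^T$, $\Gamma_0={\rm diag}\{0,K_u^TRK_u\}$, $\Gamma_1=2[I,-I]^TQ[I,-I]$, $\Gamma_2=0$ and
\[
F=\begin{bmatrix}A&BK_u\\0&A+BK_u\end{bmatrix},\quad
H_1=\begin{bmatrix}0&0\\-K_\phi C&0\end{bmatrix},\quad
H_2=\begin{bmatrix}0&0\\0&K_\phi C\end{bmatrix}.
\]
Theorems 1 and 2 concern (\ref{net}) with any $p$, any real $F$, $H_k$, $B_0$, and any $\Gamma_k\ge0$. They therefore apply to general linear multilayer networks.

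System (\ref{net}) makes sense for every admissible tuple. By Lemma 1, multiplication by $U\otimes I$ maps its trajectories to trajectories of an admissible network, with the same cost and the same $\|\hat x\|$.

\head{Definition 1} A network {\it synchronizes} if $\cA(\Lambda)$ is Hurwitz. Suppose that all admissible networks, of all sizes, synchronize. The {\it worst-case budget} $\gamma$ is met if, for all these networks and all initial states,
\[
J\le\gamma\|\hat x\|^2=\gamma\,x^T(0)(\Pi\otimes I)x(0).
\]
Next let the $x_j(0)$ be uncorrelated, with a common mean and covariance $I_n$. The {\it mean budget} $\gamma$ is met if $\bar J:=\mathbb E J/(N-1)\le\gamma$ for all these networks. The least budgets are denoted by $\gamma_{\rm w}$ and $\gamma_{\rm m}$.

For a tuple of size $D$, we likewise write $\bar J(\Lambda)=\mathbb EJ/D$, where $\hat x$ has zero mean and identity covariance.

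\head{Remark 1} The criteria of \cite{Xi} enforce a budget $J_{\rm s}^*$ by certifying the worst-case budget $\gamma=J_{\rm s}^*/\|\hat x\|^2$. If only pairs with $G_1=G_2$ are allowed, the mode with eigenvalue $\lambda$ has a cost matrix $P(\lambda)$ given by a Lyapunov equation. The two least budgets are then the maxima of $\|P(\lambda)\|$ and $\tr P(\lambda)$ over an interval. Graphs that share a common part and have separate private parts fit (\ref{net}) with $p=3$, the common layer having the coefficient $H_1+H_2$.

\section{Guaranteed-cost synchronization for leaderless multiagent networks}

\subsection{Exact criteria for synchronization and the worst-case budget}

Write $\Lambda_k=c_kI+r_kT_k$ with $\|T_k\|\le1$, and put $F_c=F+\sum_kc_kH_k$ and $\Gamma_c=\Gamma_0+\sum_kc_k\Gamma_k$. If the blocks of a vector are arranged as the columns of a matrix $Z$, then $\cA(\Lambda)$ acts as
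\begin{equation}\label{act}
Z\mapsto F_cZ+\sum_kr_kH_kZT_k.
\end{equation}

Let $\cN$ be a finite-dimensional real or complex vector space, and let $z,v_1,\dots,v_p$ be linear maps from $\cN$ to one coordinate space. For {\it multipliers} $\Theta_k\ge0$ and $\Xi_k=-\Xi_k^*$, define the form
\[
\cM=\sum_k\big(z^*\Theta_kz-v_k^*\Theta_kv_k+2\,{\rm Re}\,z^*\Xi_kv_k\big).
\]
Given a finite family in $\cN$, let $Z$ and $V_k$ have the values of $z$ and $v_k$ as columns. Call the family {\it realizable} if $V_k=ZT_k$ for Hermitian contractions $T_k$. In the real case all matrices are taken real. The next lemma is a form of the losslessness argument of \cite{Meinsma}.

\head{Lemma 2} (a) The sum of $\cM$ over a realizable family is nonnegative. (b) Let $\Phi$ be a Hermitian form on $\cN$. If no multipliers make $\Phi+\cM$ negative definite, then there is a realizable family of $\dim\cN$ elements, not all zero, over which the sum of $\Phi$ is nonnegative.

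\head{Proof} (a) Layer $k$ contributes $\tr(Z^*\Theta_kZ(I-T_k^2))+2\,{\rm Re}\tr(Z^*\Xi_kZT_k)$. The first term is nonnegative and the second is zero.

(b) Separate the convex set of forms $\Phi+\cM$ from the open cone of negative definite forms. The separating functional is given by a nonzero positive semidefinite matrix. Factoring it gives $\dim\cN$ elements, not all zero, over which the sum of $\Phi+\cM$ is nonnegative for all multipliers. The multipliers form a cone, so the sums of $\Phi$ and of $\cM$ are separately nonnegative. Varying $\Theta_k$ and $\Xi_k$ gives
\[
V_kV_k^*\le ZZ^*,\qquad V_kZ^*=ZV_k^*.
\]
Hence $Z^*h\mapsto V_k^*h$ is a well-defined symmetric contraction on the range of $Z^*$. By Krein's theorem \cite{Krein}, a symmetric contraction defined on a subspace extends to a Hermitian contraction $T_k$ on the whole space. In the real case take its real part. Then $V_k=ZT_k$. \eop

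\head{Theorem 1} There is an $N_0$, depending only on $p\nu$ and $\max_kb_k/a_k$, such that the following statements are equivalent.
\begin{enumerate}
\item[(a)] All admissible networks, of all sizes, synchronize.
\item[(b)] For some $N\ge N_0$, all admissible networks with $N$ agents synchronize.
\item[(c)] $F_c$ is Hurwitz, and for every real $\omega$ there are complex $\nu\times\nu$ matrices $\Theta_k\ge0$ and $\Xi_k=-\Xi_k^*$ such that
\begin{equation}\label{lmi}
W^*\Big(\sum_k\Theta_k\Big)W+W^*\Xi+\Xi^*W-{\rm diag}\{\Theta_1,\dots,\Theta_p\}<0,
\end{equation}
where $W=(\ii\omega I-F_c)^{-1}[r_1H_1,\dots,r_pH_p]$ and $\Xi=[\Xi_1,\dots,\Xi_p]$.
\end{enumerate}
In this case $\cA(\Lambda)$ is Hurwitz for every admissible tuple.

\head{Proof} Take $\cN=\mathbf C^{p\nu}$, with elements $v=(v_1,\dots,v_p)$ and $z=Wv$. Then (\ref{lmi}) says that $\cM$ is negative definite.

Assume (c), and suppose that $\cA(\Lambda)$ has an eigenvalue $\ii\omega$ for an admissible tuple. Arrange the eigenvector as $Z\ne0$ and put $V_k=ZT_k$. By (\ref{act}), this is a nonzero realizable family, which contradicts (\ref{lmi}) and Lemma 2(a). The segment from $(c_1I,\dots,c_pI)$ to any admissible tuple is admissible, and no eigenvalue crosses the imaginary axis along it. Since $F_c$ is Hurwitz, so is $\cA(\Lambda)$. This proves the last assertion and (a). Clearly (a) implies (b).

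Assume (b), with $N_0$ from Lemma 1 for $D=2p\nu$. The choice $L_k=c_k\Pi$ shows that $F_c$ is Hurwitz. If (\ref{lmi}) is infeasible at some $\omega$, Lemma 2(b) with $\Phi=0$ gives Hermitian contractions $T_k$ of size $p\nu$ and $Z\ne0$ with
\[
\ii\omega Z=F_cZ+\sum_kr_kH_kZT_k.
\]
The real symmetric matrices
\[
\tilde T_k=\begin{bmatrix}{\rm Re}\,T_k&-{\rm Im}\,T_k\\ {\rm Im}\,T_k&{\rm Re}\,T_k\end{bmatrix}
\]
are simultaneously unitarily equivalent to ${\rm diag}\{T_k,T_k^T\}$. Thus $\Lambda_k=c_kI+r_k\tilde T_k$ is an admissible tuple for which $\cA(\Lambda)$ has the eigenvalue $\ii\omega$. By Lemma 1, an admissible network with $N$ agents has the same eigenvalue, contrary to (b). \eop

For the cost, fix $\ell\ge1$. Let $\cN_\ell$ be the space of real vectors $x$, $z_i$ and $v_{k,i}$ $(0\le i<\ell)$ that satisfy
\begin{equation}\label{lag}
z_0-f_0=B_0x,\qquad z_{i+1}-f_{i+1}=z_i+f_i\quad(0\le i\le\ell-2),
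\end{equation}
where $f_i=F_cz_i+\sum_kr_kH_kv_{k,i}$. Let $z$ stack the $z_i$, let $v_k$ stack the $v_{k,i}$, and put
\[
\Phi_\gamma=2\sum_{i<\ell}\Big(z_i^T\Gamma_cz_i+\sum_kr_kz_i^T\Gamma_kv_{k,i}\Big)-\gamma\|x\|^2.
\]
Define
\[
\gamma_\ell=\inf\{\gamma:\ \Phi_\gamma+\cM\text{ is negative definite on }\cN_\ell\text{ for some multipliers}\}.
\]
This is a semidefinite program with real multipliers of size $\nu\ell$. It does not involve $N$.

\head{Theorem 2} Suppose that condition (c) of Theorem 1 holds. Then $\gamma_\ell$ is nondecreasing, and there are $C_0<\infty$ and $\rho<1$ such that
\[
\gamma_\ell\le\gamma_{\rm w}\le\gamma_\ell+C_0\rho^\ell\qquad(\ell\ge1).
\]
In particular, the worst-case budget $\gamma$ is met if and only if $\gamma_\ell\le\gamma$ for all $\ell$. For rational data, $C_0$ and $\rho$ can be computed, so $\gamma_{\rm w}$ can be computed to any accuracy.

\head{Proof} For an admissible tuple write $\cA=\cA(\Lambda)$, and define
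\[
\zeta_0=(I-\cA)^{-1}\hat\xi(0),\qquad\zeta_{i+1}=(I-\cA)^{-1}(I+\cA)\zeta_i.
\]
As $\cA$ is Hurwitz, $X=\sum_i\zeta_i\zeta_i^T$ converges, and
\[
(I-\cA)X(I-\cA)^T-(I+\cA)X(I+\cA)^T=\hat\xi(0)\hat\xi^T(0).
\]
So $2X$ solves the Lyapunov equation for $\int_0^\infty\hat\xi\hat\xi^T{\rm d}t$, and
\[
J=2\sum_{i\ge0}\zeta_i^T\Gamma(\Lambda)\zeta_i.
\]
All terms are nonnegative. Let $J_\ell$ be the part with $i<\ell$.

By (\ref{act}) and (\ref{lag}), the realizable families in $\cN_\ell$ are exactly those formed from the blocks of $\hat x,\zeta_0,\dots,\zeta_{\ell-1}$ for an admissible tuple. Such a family is nonzero exactly when $\hat x\ne0$, and the sum of $\Phi_\gamma$ over it is $J_\ell-\gamma\|\hat x\|^2$. Lemma 2 therefore gives
\[
\gamma_\ell=\sup J_\ell/\|\hat x\|^2,
\]
where the supremum is over admissible tuples and $\hat x\neq0$. By Lemma 1 it equals the supremum over admissible networks. Hence $\gamma_\ell\le\gamma_{\ell+1}\le\gamma_{\rm w}$.

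It remains to bound $J-J_\ell$ uniformly. Fix $\omega$. For unconstrained $z,v_k\in\mathbf C^\nu$, put $g=(\ii\omega I-F_c)z-\sum_kr_kH_kv_k$. By (\ref{lmi}), $\cM$ is negative definite on the subspace $g=0$. After scaling the multipliers, there is therefore a $\beta\ge1$ with
\begin{equation}\label{res}
\cM+\|z\|^2-\beta^2\|g\|^2<0\qquad\text{for all }(z,v)\ne0.
\end{equation}
The same multipliers and $\beta$ work near $\omega$. For large $|\omega|$, one can take $\Theta_k=I$, $\Xi_k=0$ and $\beta=1$. By compactness, one $\beta$ works for all $\omega$, with multipliers depending on $\omega$. Summing (\ref{res}) over columns and using Lemma 2(a) gives $\|(\ii\omega I-\cA)^{-1}\|\le\beta$ for every admissible tuple.

By a Neumann series, the resolvent has norm at most $2\beta$ on the strip $|{\rm Re}\,s|\le1/(2\beta)$. It has norm at most $1$ on the circle $|s|=\alpha+1$, where $\alpha=\|F\|+\sum_kb_k\|H_k\|$. Integrate over the boundary of $\{|s|\le\alpha+1,\ {\rm Re}\,s\le-1/(2\beta)\}$, which encloses the spectrum:
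\[
\zeta_i=\frac1{2\pi\ii}\oint\frac{(1+s)^i}{(1-s)^{i+1}}(sI-\cA)^{-1}\hat\xi(0)\,{\rm d}s.
\]
On this contour, $|1+s|/|1-s|$ is bounded by a number less than $1$ that depends only on $\alpha$ and $\beta$. Since $\|\Gamma(\Lambda)\|$ is uniformly bounded, $J-J_\ell\le C_0\rho^\ell\|\hat x\|^2$ with explicit $C_0$ and $\rho<1$.

For rational data and an integer $\beta$, feasibility of (\ref{res}) for all $\omega$ is a first-order statement about real numbers, and is decidable \cite{Tarski}. Trying $\beta=1,2,\dots$ yields $C_0$ and $\rho$. Each $\gamma_\ell$ can be approximated by bisection. \eop

\subsection{Undecidability of the mean budget}

Now let $p=2$ and $[a_1,b_1]=[a_2,b_2]=[a,b]$, with center $c$ and radius $r$. Two graphs are {\it $\varepsilon$-matched} if $w^1_{ij}\le(1+\varepsilon)w^2_{ij}$ and $w^2_{ij}\le(1+\varepsilon)w^1_{ij}$ for all $i\neq j$.

\head{Theorem 3} Fix rational numbers $0<a<b$ and $\varepsilon>0$. There is an algorithm that takes a Turing machine $\mathsf M$ and a rational $\eta\in(0,1)$, and returns $n$ and rational matrices $A$, $K_u$, $K_\phi$, $Q>0$ and $R>0$. With $B=C=I_n$, network (\ref{agent}) with protocol (\ref{prot}) synchronizes for every pair of graphs, and:
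\begin{enumerate}
\item[(a)] if $\mathsf M$ halts, then for every sufficiently large $N$ some admissible $\varepsilon$-matched pair has $\bar J>1$;
\item[(b)] if $\mathsf M$ does not halt, then every admissible pair, of every size, has $\bar J<\eta$.
\end{enumerate}

The proof uses three lemmas. Lemma 3 turns the machine into a game. Lemma 4 turns the value of the game into a trace function of two matrices. Lemma 5 turns such a function into the mean cost of (\ref{prot}).

A {\it game} has a finite question set $\mathcal Q$, a rational probability distribution $\mu$ on $\mathcal Q^2$, and a rule that accepts or rejects answers $\alpha,\beta\in\{0,1\}^m$ to questions $q,q'$. Let $\pi=\pi(q,q',\alpha,\beta)$ equal $\mu(q,q')$ if the rule accepts and $0$ otherwise. Sums containing $\pi$ run over all four arguments.

A {\it measurement family} assigns to each $q$ orthogonal projections $P_q^\alpha$ with $\sum_\alpha P_q^\alpha=I$, all on one finite-dimensional space. Its value is $\sum\pi\,\tau(P_q^\alpha P_{q'}^\beta)$. The supremum of these values is the {\it synchronous value} of the game. The {\it entangled value} is
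\[
\sup\Big\|\sum\pi\,P_q^\alpha\otimes\tilde P_{q'}^\beta\Big\|,
\]
taken over pairs of families. It is at least the synchronous value, because $\tau(PP')$ is the Rayleigh quotient of $P\otimes P'^T$ at $\sum_ie_i\otimes e_i$. Finally, symmetric orthogonal matrices $O_{q,1},\dots,O_{q,m}$ that commute for each fixed $q$ {\it generate} the family
\[
P_q^\alpha=\prod_{i=1}^m\tfrac12\big(I+(-1)^{\alpha_i}O_{q,i}\big).
\]

The following three results are used as cited.
\begin{enumerate}
\item[(F1)] (Bowen, Chapman and Vidick \cite{BCV}, main theorem.) An algorithm maps each Turing machine to a game with the following properties. If the machine halts, some family generated by signed permutation matrices has value $1$. Otherwise the synchronous value is at most $1/2$. Answers of unequal lengths in \cite{BCV} are padded here with bits that the rule ignores.
\item[(F2)] (Vidick \cite{Vidick}.) There are absolute constants $C_1,\kappa>0$ with the following property. Let two families and a unit vector $\psi$ give the answer probabilities $\psi^*(P_q^\alpha\otimes\tilde P_{q'}^\beta)\psi$, and let $\bar\mu$ be a symmetric distribution on $\mathcal Q^2$. Suppose that the answers to a common question, drawn from the marginal of $\bar\mu$, differ with probability at most $\delta$. Then the answer probabilities are within $C_1\delta^\kappa$, in $\bar\mu$-averaged total variation, of a mixture of probabilities of the form $\tau(\hat P_q^\alpha\hat P_{q'}^\beta)$ given by measurement families $\hat P$.
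\item[(F3)] (Yuen \cite{Yuen}.) Let a game have entangled value at most $1-\delta$. The game in which $t\geq2$ independent copies must all be won has entangled value at most $C_2\,m\,\delta^{-17}t^{-1/4}\log t$, where $C_2$ is an absolute constant.
\end{enumerate}

\head{Lemma 3} From $\mathsf M$ and a rational $\eta_0>0$ one can compute a game with the following properties. If $\mathsf M$ halts, some family generated by permutation matrices has value at least $1/2$. Otherwise the entangled value is at most $\eta_0$.

\head{Proof} Take the game of (F1), and let $\bar\mu$ be the symmetrization of $\mu$, so that $\mu\le2\bar\mu$. Form a new game. With probability $1/2$ it plays the old one. Otherwise it asks a common question from the marginal of $\bar\mu$ and requires equal answers. If the new game is won with probability $1-\delta$, then (F2) shows that the old game has synchronous value at least $1-2\delta-2C_1(2\delta)^\kappa$. So if $\mathsf M$ does not halt, the new game has entangled value at most $1-\delta_0$ for an absolute $\delta_0>0$. By (F3), a computable number of repetitions lowers this value to at most $\eta_0$.

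If $\mathsf M$ halts, the family from (F1) also has value $1$ in the new game. Its tensor power has value $1$ in the repeated game, and is generated by signed permutation matrices. Write each generator as $O=O^+-O^-$, using its entrywise positive and negative parts, and replace it by
\[
\begin{bmatrix}O^+&O^-\\O^-&O^+\end{bmatrix}.
\]
This map is a group homomorphism into the permutation matrices, so the new matrices again generate a family. One orthogonal change of basis brings them all to the form ${\rm diag}\{O^++O^-,O\}$. The second block contributes $1/2$ to the value, and the first contributes a nonnegative amount. \eop

Number the pairs $(q,i)$ as $k=1,\dots,K$, where $K=m|\mathcal Q|$. Let $\chi_j(s)=\max\{0,1-2|s-j|\}$ and $\langle\alpha\rangle=1+\sum_i2^{i-1}\alpha_i$. For any real symmetric matrices $X_1,X_2$ of a common size, define
\[
E_k=\chi_k(X_1)\quad(0\le k\le K),\qquad V_k=E_kX_2E_0,\qquad Y=V_1^TV_1\cdots V_K^TV_K,
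\]
\[
h_q=Y^T\Big(I+\sum_{i=1}^m2^{i-2}\big(I-V_{q,i}^TX_2V_{q,i}\big)\Big)Y,\qquad Z_q^\alpha=\chi_{\langle\alpha\rangle}(h_q),
\]
\[
\Psi(X_1,X_2)=\sum\pi\,\tau\big((Z_q^\alpha)^2(Z_{q'}^\beta)^2\big).
\]
Packing many matrices into the blocks of two symmetric matrices is a classical device of operator theory. It makes the game occupy only about $1/K$ of the dimension. The factor $Y$ forces the same loss on every pair $X_1,X_2$, and this preserves the gap.

\head{Lemma 4} (a) If the synchronous value is at most $\eta_0$, then $\Psi\le\eta_0/K$ for all $X_1,X_2$.

(b) Let permutation matrices $O_1,\dots,O_K$ generate a family $P_q^\alpha$ of value at least $1/2$. With $e_0,\dots,e_K$ the standard basis of $\mathbf R^{K+1}$, put
\begin{equation}\label{honest}
X_1=\sum_{k=1}^Kk\,e_ke_k^T\otimes I,\qquad
X_2=\sum_{k=1}^K\big[(e_0e_k^T+e_ke_0^T)\otimes I+e_ke_k^T\otimes O_k\big].
\end{equation}
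Then $Z_q^\alpha=e_0e_0^T\otimes P_q^\alpha$ and $\Psi\ge1/(4K)$.

(c) Given a bound on $\|X_1\|$ and $\|X_2\|$ and a positive tolerance, one can compute rational polynomials in $X_1,X_2$ that approximate the $Z_q^\alpha$ in norm within that tolerance, for matrices of every size.

\head{Proof} (a) Let the size be $D$. The matrices $E_1,\dots,E_K$ have mutually orthogonal ranges, so one of them has rank at most $D/K$. Each is a factor of $Y$. Hence the range $\mathcal V$ of $Y^T$ has dimension at most $D/K$. Every $h_q$ vanishes on $\mathcal V^\perp$, and so does every $Z_q^\alpha$, because $\chi_{\langle\alpha\rangle}(0)=0$.

On $\mathcal V$, let $P_q^\alpha$ be the spectral projection of $h_q$ for the interval $(\langle\alpha\rangle-\frac12,\langle\alpha\rangle+\frac12)$. Add the remaining spectral subspace to one of these projections. This gives a measurement family on $\mathcal V$ with $0\le(Z_q^\alpha)^2\le P_q^\alpha$. Therefore
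\[
D\,\Psi\le\sum\pi\tr(P_q^\alpha P_{q'}^\beta)\le\eta_0\dim\mathcal V\le\eta_0D/K.
\]

(b) Here $E_k=e_ke_k^T\otimes I$, $V_k=e_ke_0^T\otimes I$, $Y=e_0e_0^T\otimes I$ and $V_k^TX_2V_k=e_0e_0^T\otimes O_k$. Thus $h_q=e_0e_0^T\otimes\sum_\alpha\langle\alpha\rangle P_q^\alpha$, which gives the formula for $Z_q^\alpha$. It follows that $\Psi\ge1/(2(K+1))\ge1/(4K)$.

(c) The norm of $h_q$ has a computable bound. Replace $\chi_{\langle\alpha\rangle}$ by a Bernstein approximant on the corresponding interval. The result is a polynomial in $X_2,E_0,\dots,E_K$. On bounded sets it has a computable Lipschitz constant that does not depend on the size. Now replace each $\chi_k$ in $E_k$ by a sufficiently accurate Bernstein approximant. \eop

\head{Lemma 5} Let $f_\sigma$ be finitely many rational polynomials in $\Lambda_1,\Lambda_2$, let $\rho_\sigma>0$ be rational, and put
\begin{equation}\label{poly}
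\tilde\Psi(\Lambda)=\sum_\sigma\rho_\sigma\,\tau\big(\Lambda_1f_\sigma(\Lambda)^Tf_\sigma(\Lambda)\Lambda_1\big).
\end{equation}
For any rational $\delta_1>0$, one can compute rational data for (\ref{agent}) and (\ref{prot}), with $B=C=I_n$, $Q>0$ and $R>0$, such that $\cA(\Lambda)+I$ is nilpotent for every pair, and $|\bar J(\Lambda)-\tilde\Psi(\Lambda)|\le\delta_1$ for every admissible pair.

\head{Proof} Put $\Lambda_0=I$. For a word $w=k_1\cdots k_d$ in the letters $0,1,2$, let $\Lambda_w=\Lambda_{k_1}\cdots\Lambda_{k_d}$. Padding with the letter $0$, write $f_\sigma=\sum_{|w|=d}f_{\sigma,w}\Lambda_w$ with one length $d$.

The $n$ coordinates of an agent will be the nodes of an acyclic digraph. Set $A=-I+A_0$. An arc $i\to i'$ with label $(\alpha,\beta,\kappa)$ sets the $(i',i)$ entries of $A_0$, $K_u$ and $K_\phi$ to $\alpha$, $\beta$ and $\kappa$. All other entries are zero. Let $x^i,\phi^i\in\mathbf R^D$ collect coordinate $i$ over the $D$ blocks of (\ref{net}). The derivative of $(x^{i'},\phi^{i'})$ is $-(x^{i'},\phi^{i'})$ plus, for each incoming arc,
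\begin{equation}\label{arc}
\big(\alpha x^i+\beta\phi^i,\ (\alpha+\beta)\phi^i+\kappa(\Lambda_2\phi^i-\Lambda_1x^i)\big).
\end{equation}
Since the digraph is acyclic, $\cA(\Lambda)+I$ is nilpotent of order at most $n$.

Take a root node, one node for each word of length at most $d$, and one sink for each $\sigma$. Join the root to the empty word by an arc labeled $(0,0,-g)$, where the integer $g$ is chosen below. By (\ref{arc}), this arc maps $(v,0)$ to $(0,g\Lambda_1v)$. Join $w$ to $kw$ through a new intermediate node, by two arcs with the labels
\[
\begin{array}{ll}
k=0:&(1,0,0),\ (1,0,0);\\
k=1:&(-1,1,0),\ (0,0,-1);\\
k=2:&(1,0,0),\ (0,0,1).
\end{array}
\]
In each case the two arcs together map $(0,v)$ to $(0,\Lambda_kv)$. Finally, join each word $w$ of length $d$ to sink $\sigma$ by an arc labeled $(0,f_{\sigma,w},0)$.

Suppose that only the root has a nonzero initial value, $(v,0)$. With $\ell=2d+1$, the input coordinate of sink $\sigma$ is
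\[
u^\sigma(t)=\sum_wf_{\sigma,w}\phi^w(t)=g\,\frac{t^\ell{\rm e}^{-t}}{\ell!}\,f_\sigma(\Lambda)\Lambda_1v.
\]
Let $R$ be diagonal, with the entry $\rho_\sigma/(g^2I_\ell)$ at sink $\sigma$, where $I_\ell=\int_0^\infty(t^\ell{\rm e}^{-t}/\ell!)^2{\rm d}t$ is rational. The mean weighted energy of the sink inputs caused by the root is then exactly $D\tilde\Psi(\Lambda)$.

The initial coordinates are uncorrelated, so their mean costs add. Those other than the root produce trajectories that do not depend on $g$. They add at most $C_3D/g^2$ to the weighted energy of the sink inputs. Here $C_3$ is computable and independent of $D$, since ${\rm e}^{t}{\rm e}^{\cA t}$ is a polynomial in $t$ with bounded coefficients. Choose $g$ with $C_3/g^2\le\delta_1/2$. Now set the remaining diagonal entries of $R$ to $\delta_2$, and let $Q=\delta_2I$. For the same reason, these terms add at most $C_4\delta_2D$, with $C_4$ computable. Choose a rational $\delta_2>0$ with $C_4\delta_2\le\delta_1/2$. \eop

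\head{Proof of Theorem 3} Take the game of Lemma 3 with $\eta_0=\eta/16$. Choose a rational $\delta>0$ such that $\vartheta=2\delta(K+1)$ satisfies
\begin{equation}\label{small}
\vartheta\le r,\qquad\Big(\frac{c+\vartheta}{c-\vartheta}\Big)^3\le1+\varepsilon.
\end{equation}
To a pair $\Lambda$ associate
\begin{equation}\label{dec}
X_1=(\Lambda_1-\Lambda_2)/\delta,\qquad X_2=(cI-\Lambda_2)/\delta.
\end{equation}
On admissible pairs these matrices are uniformly bounded, and $\Lambda_1^{-1}$ can be approximated uniformly by computable polynomials in $\Lambda_1$. Let $\sigma$ run over the $(q,q',\alpha,\beta)$ with $\pi>0$, and put $\rho_\sigma=8K\pi$. By Lemma 4(c), one can compute polynomials $f_\sigma$ so close to $Z_q^\alpha Z_{q'}^\beta\Lambda_1^{-1}$ that (\ref{poly}) satisfies
\[
|\tilde\Psi(\Lambda)-8K\Psi(X_1,X_2)|\le\eta/8
\]
for all admissible pairs. Apply Lemma 5 with $\delta_1=\eta/8$. All closed-loop eigenvalues equal $-1$, so every network synchronizes.

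If $\mathsf M$ does not halt, Lemma 4(a) gives $\bar J\le8\eta_0+\eta/4<\eta$. This proves (b).

Suppose that $\mathsf M$ halts. With $X_1,X_2$ from (\ref{honest}), put
\begin{equation}\label{M}
M_2=cI-\delta X_2,\qquad M_1=M_2+\delta X_1.
\end{equation}
Both $X_1$ and $X_2$ are symmetric and entrywise nonnegative, with row sums at most $K+1$, and $X_1$ is diagonal. So $M_1$ and $M_2$ have the same nonpositive off-diagonal entries, and their eigenvalues and row sums lie in $[c-\vartheta,c+\vartheta]$. The pair $M$ is admissible, and $\tilde\Psi(M)\ge2-\eta/8$ by Lemma 4(b).

For large $N$, let $M_k^{(N)}$ be the $N\times N$ direct sum of as many copies of $M_k$ as fit, completed by diagonal entries $c$. Then $\tilde\Psi(M^{(N)})\to\tilde\Psi(M)$. With $d_k=M_k^{(N)}\one$, define
\[
L_k=M_k^{(N)}-\frac{d_kd_k^T}{\one^Td_k}.
\]
This is the standard Kron reduction of a ground node. The entries of $d_k$ are positive and $L_k\one=0$, so $L_k$ is a Laplacian matrix. By eigenvalue interlacing, its other $N-1$ eigenvalues lie in $[a,b]$. The two graphs are $\varepsilon$-matched by (\ref{small}).

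Let $f$ be any fixed polynomial. Since $L_k-M_k^{(N)}$ has rank one and bounded norm, $\tr f(L)-\tr f(M^{(N)})$ is bounded as $N\to\infty$. Also $\tr f(L)=f(0,0)+\tr f(\Lambda)$ for $\Lambda_k=\hat U^TL_k\hat U$. Hence $\tilde\Psi(\Lambda)\to\tilde\Psi(M)$, and $\bar J\ge2-\eta/4-o(1)>1$ for large $N$. This proves (a). \eop

Call an algorithm a {\it sound criterion} if it takes rational data and a budget, and accepts only when that mean budget is met. It need not terminate on other inputs. This covers sufficient conditions given by LMIs or polynomial matrix inequalities, and searches through an infinite computable hierarchy of them.

\head{Corollary 1} Fix $a$, $b$ and $\varepsilon$ as in Theorem 3. Define the mean budget either over all admissible pairs or over the admissible $\varepsilon$-matched pairs. In both cases the following hold for (\ref{agent}) and (\ref{prot}) with rational data.
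\begin{enumerate}
\item[(a)] It is undecidable whether the mean budget $1$ is met.
\item[(b)] For every sound criterion and every $\eta>0$, there are data with $\gamma_{\rm m}\le\eta$ for which the criterion does not accept the budget $1$. Hence no algorithm approximates $\gamma_{\rm m}$ within a constant factor.
\item[(c)] When the budget $1$ is violated, the size of the smallest violating network is not bounded by any computable function of the data.
\end{enumerate}

\head{Proof} Part (a) is immediate from Theorem 3. If (b) failed for some $\eta$, which may be taken rational and less than $1$, the criterion would accept the data of Theorem 3 exactly when $\mathsf M$ does not halt. But the nonhalting machines are not recursively enumerable. A constant-factor approximation would give such a criterion for small $\eta$. For (c), the existence of a violating pair of a given size is a first-order statement about the weights and the solution of a Lyapunov equation, and is decidable \cite{Tarski}. A computable size bound would thus decide halting. \eop

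\head{Remark 2} The worst-case budget is the largest eigenvalue of the cost matrix, so it is enough for bad behavior to occur on a small invariant subspace. Lemma 1 supplies such subspaces. The mean budget is a normalized trace, so bad behavior must occupy a definite fraction of the dimension. Together with the nonnegativity of the weights, this is why the permutation strategies of \cite{BCV} are used in place of the general strategies of \cite{Ji}.

\head{Remark 3} Theorem 3 concerns the analysis of given gains, and $n$ grows with the machine. The instances have Hurwitz $A$ and full relative state measurements, so the difficulty lies entirely in the cost. The theorem makes no assertion about a fixed small $n$, about unweighted graphs, or about optimization over the gains.

\section{Extensions to leader-following and clustered multiagent networks}

Let agent 1 be a leader that receives no information, so that $\phi_1=0$ and $u_1=0$. Let the graphs among the followers be undirected. Now $\Lambda_k$ denotes the Laplacian matrix of the followers plus the diagonal matrix of weights from the leader. These are exactly the symmetric matrices with nonpositive off-diagonal entries and nonnegative row sums. Count each leader edge twice in $J$, as every other edge is counted. The errors between the followers and the leader then obey (\ref{net}), with $\hat x$ stacking the $x_j(0)-x_1(0)$. Worst-case budgets refer to $\|\hat x\|^2$, and mean budgets to $\hat x$ with zero mean and identity covariance.

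\head{Theorem 4} For these leader-following networks the following hold.
\begin{enumerate}
\item[(a)] All networks with $a_kI<\Lambda_k\le b_kI$ synchronize if and only if condition (c) of Theorem 1 holds for all intervals $[a_k',b_k]$ with $a_k<a_k'<b_k$.
\item[(b)] If that condition holds for the intervals $[a_k,b_k]$, then the least worst-case budget over all admissible networks is $\lim_\ell\gamma_\ell$.
\item[(c)] Theorem 3 and Corollary 1 remain true. The two graphs in Theorem 3(a) can be chosen to differ only in the weights from the leader.
\end{enumerate}

\head{Proof} Sufficiency in (a) and the upper bound in (b) were proved in Section III for all admissible tuples. Conversely, take a tuple with $a_k'I\le\Lambda_k\le b_kI$, and put $a_k''=(a_k+a_k')/2$. Apply Lemma 1 to the matrices $\Lambda_k-a_k''I$ and the intervals $[a_k'-a_k'',\,b_k-a_k'']$. Use the resulting graphs for the followers, and join the leader to each follower with weight $a_k''$. The matrices $L_k+a_k''I$ have spectra in $(a_k,b_k]$ and satisfy $(L_k+a_k''I)U=U\Lambda_k$. With the proof of Theorem 1, this gives necessity in (a). Such tuples are dense among the admissible ones, and the cost is continuous where $\cA(\Lambda)$ is Hurwitz. This gives (b). For (c), use the matrices $M_k^{(N)}$ directly as $\Lambda_k$. \eop

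Theorem 1 uses the fact that the layers can be chosen independently of one another. Consider instead $N''$ identical clusters of $N'$ agents, with two layers inside the clusters and two layers between them:
\begin{equation}\label{prod}
\dot\xi=\Big(I\otimes F+\sum_{k=1}^4L_k\otimes H_k\Big)\xi,\qquad
L_k=L_k'\otimes I_{N''},\quad L_{k+2}=I_{N'}\otimes L_k''\quad(k=1,2).
\end{equation}
Here $(L_1',L_2')$ and $(L_1'',L_2'')$ are the Laplacian matrices of leaderless pairs that are admissible for $[a,b]$. With one layer of each kind, the Laplacian matrices commute and a modal test exists \cite{Tang}.

\head{Theorem 5} Fix rational $0<a<b$. No algorithm decides, from rational square matrices $F,H_1,\dots,H_4$ of arbitrary size, whether all networks (\ref{prod}) synchronize.

\head{Proof} Take the game of Lemma 3 with $\eta_0=1/8$, and a rational $\delta>0$ with $2\delta(K+1)\le r$. Substitute each of the pairs $L'$ and $L''$ for $\Lambda$ in (\ref{dec}), and form
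\[
\Omega=\sum\pi\,Z_q^\alpha(L')^2\otimes Z_{q'}^\beta(L'')^2.
\]
As in Lemma 4(a), the squares are dominated by measurement families. So $0\le\Omega\le I/8$ if $\mathsf M$ does not halt. If $\mathsf M$ halts, Lemma 1 gives graphs with $L_k'=L_k''$ and $L_k'U=UM_k$, where $M_k$ is as in (\ref{M}). The range of $U\otimes U$ is invariant under all four layers and is orthogonal to $\one$. By Lemma 4(b) and the Rayleigh quotient formula for $\tau(PP')$, the matrix $\Omega$ has an eigenvalue of at least $1/2$ on this subspace.

By Lemma 4(c), compute a rational polynomial $f$ in $L_1,\dots,L_4$ with $\|f-\Omega\|\le1/16$ for all networks (\ref{prod}). Averaging $f$ with its reversal makes its values symmetric. Put $L_0=I$, and write $f=\sum_{|w|=d}f_wL_w$ over words in $0,\dots,4$, with $d\geq1$. Give each agent one coordinate for every word of length less than $d$, and define $F$ and the $H_k$ by
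\[
\dot\xi^{kw}=-\xi^{kw}+L_k\xi^w\quad(|kw|<d),\qquad
\dot\xi^{\emptyset}=-\xi^{\emptyset}+4\sum_{|kw|=d}f_{kw}L_k\xi^w.
\]
A number $s\ne-1$ is an eigenvalue of this system exactly when $(s+1)^d$ is an eigenvalue of $4f$. If $\mathsf M$ does not halt, then $\|4f\|\le3/4$, and every network synchronizes. If $\mathsf M$ halts, then $4f$ has an eigenvalue of at least $7/4$ on the subspace above. That network has a positive eigenvalue in its disagreement dynamics. \eop

\section{Illustrative example}

This example shows that testing all pairs of Laplacian eigenvalues cannot replace Theorem 1. Let $n=4$, $A=-I_4$, $B=C=I_4$ and $[a,b]=[1,3]$, and for $g\ge0$ take
\[
K_u=\begin{bmatrix}0&0&0&0\\1&0&0&0\\0&0&0&0\\0&0&-1&0\end{bmatrix},\qquad
K_\phi=\begin{bmatrix}0&0&0&g\\0&0&0&0\\1&0&0&0\\0&1&0&0\end{bmatrix}.
\]
Put $z=s+1\ne0$ and $\psi^i=\Lambda_2\phi^i-\Lambda_1x^i$. The eigenvalue equations of (\ref{net}) are
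\[
x^1=x^3=0,\quad zx^2=z\phi^2=\phi^1,\quad z\phi^3=\psi^1,\quad zx^4=-\phi^3,\quad z\phi^4=\psi^2-\phi^3,\quad z\phi^1=g\psi^4.
\]
Elimination gives
\[
(s+1)^3\phi^1=g(\Lambda_1\Lambda_2-\Lambda_2\Lambda_1)\phi^1.
\]
If the Laplacian matrices commute, and in particular if the graphs coincide, every closed-loop eigenvalue is $-1$, whatever $g$ is.

In general the commutator equals $T_1T_2-T_2T_1$. It is skew-symmetric and has norm at most $2$. The matrices $T_1={\rm diag}\{1,-1\}$ and $T_2=e_1e_2^T+e_2e_1^T$ attain this bound, and Lemma 1 realizes them by graphs. The largest possible real part of $s$ is therefore $(2g)^{1/3}\sqrt3/2-1$. So all admissible networks synchronize, and condition (c) of Theorem 1 holds, exactly when
\[
g<\frac4{3\sqrt3}\approx0.770.
\]

For $g=1$, three agents already fail. Let the sensing graph be the path $1$--$2$--$3$ and the communication graph the path $2$--$1$--$3$, with unit weights. Both have nonzero eigenvalues $1$ and $3$. Their commutator has eigenvalues $\pm\ii\sqrt3$ on $\one^\perp$. Thus $\cA(\Lambda)$ has eigenvalues with real part $3^{2/3}/2-1\approx0.040$.

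\section{Conclusion}

This paper studied guaranteed-cost synchronization for given gains when sensing and communication use distinct fixed undirected graphs with known eigenvalue bounds. Synchronization for all network sizes is characterized exactly by frequency-wise LMIs, and the least worst-case budget is computable by semidefinite programming. In contrast, whether a mean budget is met is undecidable, even for nearly equal graphs, and every sound criterion for it is conservative by an unbounded factor. For four-layer clustered networks, synchronization for all sizes is undecidable as well. Both negative results allow the agent dimension to vary.

Two questions remain open. The first is whether the mean budget is computable for a fixed agent dimension or for single-output agents. The second is to find an exact worst-case criterion when the two graphs are tied by a relative bound on their weights.

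\end{document}
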